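# Risk of Random Forests and Width of Random-Forest Prediction Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

The out-of-bag prediction interval of a random forest has coverage guarantees that do not require the forest to converge. We ask how wide the interval can then be. For every distribution on $\mathbb R^d\times\mathbb R$ and every axis-parallel splitting rule, we prove that a forest of $B$ trees trained on $n$ points has mean squared error at most $Cd(1+\ln n/B)\operatorname{Var}(Y)$. The greedy CART rule attains this order for $2\le d\le n^{1/4}$. Hence a single CART tree can be worse than the best constant by a factor of order $\ln n$, even in the plane, and on the order of $\ln n$ bagged trees are necessary and sufficient to remove this factor. With that many trees, the interval of level $1-\alpha$ has half-width $O(\sqrt{d\operatorname{Var}(Y)/\alpha})$, uniformly in $n$. For a sub-Gaussian response with parameter $\tau$, the leading term of the bound is $\tau\sqrt{2\ln d}$. Both width bounds are sharp.

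## 1 Introduction

A random forest (RF) [5] yields a prediction interval (PI) as a by-product of training: the RF prediction plus or minus a quantile of the out-of-bag (OOB) errors [8, 17]. Using the stability of bagging [13], Wang, Wu and Nettleton [16] bounded the coverage of slightly inflated and deflated versions of this PI for the greedy RF used in practice. They stress that the RF need not converge to anything. This generality matters, because deep forests can be inconsistent [6]. It also leaves open whether the PI is informative. Could more data make it arbitrarily wider than an interval that ignores the features?

### 1.1 Risk of random forests

The only property of trees used in [16] is that predictions lie within the range of the training responses. That range grows with $n$. Our first result replaces it with a bound that does not. Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

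**Theorem 1 (Risk upper bound, informal).** *For iid data with $d$ features and any splitting rule, the RF predictor with $B$ trees satisfies*
$$\mathbb E\,(Y-\mathsf{RF}_B(X))^2\le Cd\Big(1+\frac{\ln n}{B}\Big)\operatorname{Var}(Y).$$

No assumption is made on the law of $X$, the regression function, the depth, or the leaf size. The difficulty is that a tree sees the responses before it chooses its cells, so it may give large responses cells of unusually large probability. Greedy trees can indeed do this.

**Theorem 2 (Risk lower bound, informal).** *For CART trees and $2\le d\le n^{1/4}$, the bound in Theorem 1 is attained up to a constant, for every $B$.*

The uniformity in $n$ is therefore due to bagging. Two trees may each have oversized cells, but their bags differ enough that those cells have little overlap.

A related phenomenon is known in realizable classification, where voting removes a logarithm from the error of empirical risk minimization. Larsen [10] proved this for bagging, and Aden-Ali et al. [1] proved it for three independent samples. We adapt a level-set argument of [1]. In our setting the responses are noisy and unbounded, the bags overlap, and the trees are rich enough to interpolate the sample.

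### 1.2 Width of random-forest prediction intervals

**Theorem 3 (Width, informal).** *Let $B\ge 7\ln n$. The half-width of the OOB interval is at most of order $\sqrt{d\operatorname{Var}(Y)/\alpha}$. If $Y$ is sub-Gaussian with parameter $\tau$ and $\alpha$ is fixed, it is at most $\tau(\sqrt{2\ln d}+O_{\mathbb P}(1))$. For CART forests, neither the first order nor the leading constant in the second bound can be improved.*

The range of the responses would give orders $\sqrt{n\operatorname{Var}(Y)}$ and $\tau\sqrt{\ln n}$. In both cases, the number of features takes the place of the sample size.

In summary, we

- prove a distribution-free $L^2$ inequality for RF weights, which may depend on the responses;
- determine the worst-case risk of CART forests relative to $\operatorname{Var}(Y)$, jointly in $n$, $d$ and $B$;
- determine the worst-case width of the OOB interval; and
- show that, for trees that localize, the noise variance can asymptotically replace $\operatorname{Var}(Y)$.

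## 2 Concepts of bounded averaging

Let the training points $D=\{(X_i,Y_i)\}_{i\in[n]}$ and the test point $(X,Y)$ be iid in $\mathbb R^d\times\mathbb R$. Write $\mu$ for the law of $X$, and assume $\sigma^2=\operatorname{Var}(Y)<\infty$. We call $Y$ *$\tau$-sub-Gaussian* if $\mathbb E e^{s(Y-\mathbb EY)}\le e^{s^2\tau^2/2}$ for all real $s$.

**Definition 1 (Averaging predictor).** An averaging predictor is given by weights $w_i(x)\ge0$ with $\sum_iw_i(x)=1$. The weights may depend on $D$ and on auxiliary randomness. For a measurable function $\varphi$, put
$$W[\varphi](x)=\sum_{i=1}^n w_i(x)\varphi_i,\qquad \varphi_i=\varphi(X_i,Y_i).$$
The prediction $\hat f$ is obtained by taking $\varphi(x,y)=y$.

**Definition 2 (Stone constants).** For $r\in\{1,2\}$, let $\mathcal K_r(W)$ be the smallest number such that
$$\mathbb E\big[W[\varphi](X)^r\big]\le \mathcal K_r(W)\,\mathbb E\big[\varphi(X,Y)^r\big]\qquad\text{for all }\varphi\ge0 .$$

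Jensen's inequality gives $\mathcal K_2\le\mathcal K_1\le n$. For weights that ignore the responses, boundedness of $\mathcal K_1$ is the first condition of Stone's consistency theorem [14]. We will see that it fails for CART forests, while $\mathcal K_2$ is bounded. The weaker property suffices for our purposes.

**Lemma 1.** *An averaging predictor satisfies $\mathbb E(Y-\hat f(X))^2\le(1+\sqrt{\mathcal K_2})^2\sigma^2$. If $Y$ is $\tau$-sub-Gaussian, then for $t>0$,*
$$\mathbb P(|\hat f(X)-\mathbb EY|>t)\le2\mathcal K_2\,e^{-t^2/(2\tau^2)}.$$

*Proof.* For the first claim, take $\varphi=|y-\mathbb EY|$ and use the triangle inequality. For the second, take $\varphi=e^{s(y-\mathbb EY)/2}$. By Jensen's inequality,
$$\mathbb Ee^{s(\hat f(X)-\mathbb EY)}\le\mathbb E\,W[\varphi](X)^2\le\mathcal K_2e^{s^2\tau^2/2}.$$
Apply Markov's inequality with $s=\pm t/\tau^2$. ∎

## 3 Risk of random forests

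### 3.1 Basics of random forests

A *bag* consists of $m$ indices drawn independently and uniformly from $[n]$. Let $N_i$ be the multiplicity of $i$, and let $S=\{i:N_i\ge1\}$. The usual RF has $m=n$. Theorems 4 and 5 also allow $m=n+1$, because a bag conditioned to omit one observation has one more draw than there are available points.

A *tree rule* maps the observations in a bag and an independent seed $\xi$, measurably, to a recursive partition of $\mathbb R^d$. Every split has the form $x_j\le t$ versus $x_j>t$, and every leaf contains a bag point. The rule is otherwise arbitrary. If $A(x)$ is the leaf containing $x$, the tree is the averaging predictor
$$T[\varphi](x)=\frac{1}{N(A(x))}\sum_{i:X_i\in A(x)}N_i\varphi_i,\qquad N(A)=\sum_{i:X_i\in A}N_i .$$
The forest $\mathsf{RF}_B$ averages $B$ trees with independent bags and seeds. As in [16], the derandomized forest is $\mathsf{rf}=\mathbb E[T\mid D]$.

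Our upper bounds hold for every tree rule, including those with feature subsampling. Our lower bounds concern the *CART rule*:

- A node is split if it holds more than $s_0$ bag points, unless all its feature vectors agree or all its responses agree. Here $s_0\in\{1,\ldots,5\}$ is arbitrary.
- The candidate thresholds are the midpoints between consecutive distinct values in the node, over all $d$ features.
- The chosen split maximizes the decrease in the sum of squares. Ties are broken arbitrarily.

The following estimate controls the probability of a union of leaves. It combines standard symmetrization with a count of tree partitions, which amounts to unrolling a recursion like that of Leboeuf et al. [11]. All remaining proofs are in the Appendix.

**Lemma 2.** *Let $V_1,\ldots,V_k$ be iid with law $\mu$. Fix a measurable $G\subseteq\mathbb R^d$ and $z\in(0,1]$. There is a function $\Xi\ge0$ of $V_1,\ldots,V_k$, with $\mathbb E\,\Xi\le12zk\mu(G)$, such that*
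$$k\mu(U\cap G)\le2\,\#\{i:V_i\in U\}+13\,dL\ln(e/z)+\Xi \tag{1}$$
*simultaneously for all $L\ge0$ and all sets $U$ that are a union of $L$ leaves of a single axis-parallel tree.*

### 3.2 Derandomized random forests

The main step is to show that averaging a tree over some of its training points gives an $L^2$ bound with no logarithm.

**Lemma 3.** *Let $\varphi\ge0$. Fix the bag indices, the seed, and all observations indexed by $S$ except $k$ of them, which remain iid. With expectations taken over these $k$ observations, $g(x)=\mathbb E\,T[\varphi](x)$ satisfies*
$$\int g^2\,d\mu\le\frac{Cd}{k+1}\;\mathbb E\sum_iN_i\varphi_i^2 .$$

Given the observations they share, two trees are independent. Each typically still has a constant fraction of the sample to itself. Applying Lemma 3 to both trees gives the following.

**Theorem 4 (Stone inequality for derandomized random forests).** *For every distribution, every tree rule and every $n\ge2$,*
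$$\mathcal K_2(\mathsf{rf})\le Cd .$$
*In particular, $\mathbb E(Y-\mathsf{rf}(X))^2\le Cd\,\sigma^2$.*

### 3.3 Finite-$B$ random forests

**Theorem 5 (Risk upper bound).** *For every distribution, every tree rule, $n\ge2$ and $B\ge1$,*
$$\mathcal K_2(\mathsf{RF}_B)\le Cd\Big(1+\frac{\ln n}B\Big),\qquad \mathbb E(Y-\mathsf{RF}_B(X))^2\le Cd\Big(1+\frac{\ln n}B\Big)\sigma^2 .$$

For the CART rule, define
$$\rho(n,d,B)=\sup\frac{\mathbb E(Y-\mathsf{RF}_B(X))^2}{\operatorname{Var}(Y)},$$
where the supremum is over all distributions with $0<\operatorname{Var}(Y)<\infty$.

**Theorem 6 (Risk lower bound).** *There is an absolute constant $n_0$ such that the following hold for $n\ge n_0$ and all $B\ge1$.*

1. *If $1\le d\le n$, then $\rho(n,d,B)\ge cd$.*
2. *If $2\le d\le n^{1/4}$, then $\rho(n,d,B)\ge cd\ln n/B$.*

*Consequently, for $2\le d\le n^{1/4}$,*
$$\rho(n,d,B)=\Theta\Big(d+\frac{d\ln n}{B}\Big).$$

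For fixed $d\ge2$, the worst-case ratio thus stays bounded if and only if $B=\Omega(\ln n)$.

Part 2 makes CART carry out a search. The tree removes small groups of points one at a time. It stops when it reaches a region of probability about $\ln n/n$ that the bag happens to miss, and it then assigns that region to the largest response. Unsampled regions also underlie the classical lower bounds for empirical risk minimization [2]. There, an adversary selects the region by breaking ties. Here the least-squares criterion selects it, however ties are broken.

**Remark 1.** The same construction gives $\mathcal K_1(\mathsf{rf})\ge cd\ln n$; see Appendix D.2. Stone's original condition therefore fails to hold uniformly even with infinitely many trees, and Theorem 4 cannot be obtained from it.

### 3.4 Limitations of theory

We have not optimized the constants, and they are too large for numerical use. The distributions in the lower bounds depend on $n$ and describe the worst case only. The logarithmic lower bound is proved when all features are examined at every node. The upper bounds require each partition to depend on the data only through its own bag, so they do not cover trees pruned with OOB observations. We do not know whether Theorem 4 has an $L^r$ analogue for $1<r<2$.

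## 4 Random-forest prediction intervals

### 4.1 Comparison with related results

Let $B_i$ be the number of bags that omit $i$, and let $\mathsf{RF}_B^{\backslash i}$ be the average of the corresponding trees. The OOB error is $R_i=|Y_i-\mathsf{RF}_B^{\backslash i}(X_i)|$, with $R_i=\infty$ if $B_i=0$. For $\alpha\in[1/(n+1),1)$, the PI is
$$\mathsf{RF}_B(X)\pm q_{n,\alpha},\qquad q_{n,\alpha}=\text{the }\lceil(1-\alpha)(n+1)\rceil\text{-th smallest }R_i .$$

Bounding $q_{n,\alpha}$ requires control of the prediction error. Table 1 lists the closest results that provide such control. Those in [9, 12, 15] give errors that vanish, but they restrict both the model and the forest. The range bound applies to the practical RF, but it grows with $n$. In the opposite direction, Chetverikov et al. [6] show that the variance of a deep forest with one feature stays bounded away from zero. A vanishing upper bound is therefore impossible in our generality.

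**Table 1: Error control for averaging predictors**

| Source | Predictor | Conditions on the data | Conclusion |
|---|---|---|---|
| [14] | Nearest neighbors | None | $\mathcal K_1\le C^d$ |
| [9, 12] | CART forests with restricted depth or subsampling | Additive model, light-tailed noise | Consistency |
| [15] | Trees with growing leaves | Regular design, light tails | Concentration of leaf means |
| [16] | Any RF | None | Range bound, giving $\mathcal K_2\le n$ |
| Ours | Any RF with $B\ge\ln n$ | None | $\mathcal K_2\le Cd$, sharp |

### 4.2 Non-asymptotic width guarantees

Let $\mathcal O$ be the event that $B_i\ge1$ for all $i$. Making $\mathcal O$ likely already takes on the order of $\ln n$ trees. By Theorem 5, that many trees also remove the logarithm from the risk.

**Theorem 7 (Width upper bound).** *Let $n\ge3$ and $B\ge7\ln n$. For every distribution and every tree rule, $\mathbb P(\mathcal O)\ge1-1/n$ and*
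$$\mathbb E\big[q_{n,\alpha}^2\,\mathbb I_{\mathcal O}\big]\le\frac{Cd\,\sigma^2}{\alpha}. \tag{2}$$
*If $Y$ is $\tau$-sub-Gaussian and $\delta\in(0,1)$, then with probability at least $1-\delta-1/n$,*
$$q_{n,\alpha}\le\tau\sqrt{2\ln d}+C\tau\sqrt{\ln\frac{2}{\alpha\delta}} . \tag{3}$$

For comparison, Chebyshev's inequality gives the feature-free interval $\mathbb EY\pm\sigma/\sqrt\alpha$. Bound (2) exceeds this by a factor of order $\sqrt d$, and the next result shows that the factor is needed.

**Theorem 8 (Width lower bound).** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Suppose $\alpha\le1/4$ and $d\ge2C_\delta\alpha$. For all sufficiently large $n$, there is a distribution with $Y\in\{0,1\}$ and $0<\mathbb P(Y=1)\le C_\delta\alpha/d$ such that, for every $B$, the CART forest satisfies*
$$\mathbb P(q_{n,\alpha}\ge1-\delta)\ge1-\delta .$$

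Here $\sigma^2\le C_\delta\alpha/d$, so the half-width is at least of order $\sigma\sqrt{d/\alpha}$, matching (2).

The same example matches (3). By the Kearns–Saul inequality (see [3]), a Bernoulli variable with mean $\pi<1/2$ is $\tau$-sub-Gaussian with $\tau^2=(1-2\pi)/(2\ln(1/\pi-1))$. Hence, with probability at least $1-\delta$,
$$q_{n,\alpha}\ge(1-\delta-o(1))\,\tau\sqrt{2\ln d}\qquad\text{as }d\to\infty .$$

### 4.3 Asymptotic width guarantee

Theorem 5 applies to every function $\varphi$, so we can apply it to the noise alone. Let $f_0(x)=\mathbb E[Y\mid X=x]$ and $\sigma_0^2=\mathbb E(Y-f_0(X))^2$. Say that the trees *localize* if their weights satisfy
$$\mathbb E\sum_iw_i(X)\,\mathbb I\{\|X_i-X\|>t\}\to0\qquad\text{as }n\to\infty,$$
for every $t>0$ and for both bag sizes $m\in\{n,n+1\}$.

**Theorem 9 (Asymptotic risk and width).** *Fix the distribution and $\alpha$. If the trees localize and $B\ge7\ln n$, then*
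$$\limsup_{n\to\infty}\mathbb E(\mathsf{RF}_B(X)-f_0(X))^2\le Cd\,\sigma_0^2,\qquad \limsup_{n\to\infty}\mathbb E\big[q_{n,\alpha}^2\mathbb I_{\mathcal O}\big]\le\frac{Cd\,\sigma_0^2}{\alpha}.$$

**Remark 2.** This is an analogue of the Cover–Hart bound for the nearest-neighbor rule [7]. The forest may be inconsistent, but its limiting risk is at most a fixed multiple of the optimal risk. Without noise, it is consistent for every $f_0\in L^2(\mu)$. Localization is an assumption, since greedy cells need not shrink [4].

## 5 Conclusion

A finite response variance is enough to keep the risk of an RF and the width of its OOB interval bounded as the sample grows, provided there are on the order of $\ln n$ trees. The worst-case cost is a factor of order $d$ in risk and $\sqrt d$ in width. A single CART tree admits no such risk bound in terms of the variance. Together with the coverage bounds of [16], these results describe both the validity and the size of the OOB interval for fully grown greedy forests.

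## A Proof of Lemma 2

### A.1 Counting traces

Fix $K$ indexed points, with repetitions allowed. The *trace* of a set $U$ is the set of indices whose points lie in $U$. We claim that, for $L\ge1$, unions of $L$ leaves of a tree have at most
$$e^{zK}(32/z^3)^{dL} \tag{4}$$
different traces.

Given $L$ chosen leaves, keep only the $L-1$ splits that have chosen leaves on both sides. These splits form a tree with $L$ cells, each containing one chosen leaf. That leaf is a box. It can be cut out of its cell by $2d$ further splits, one for each face, taken in a fixed order with infinite thresholds allowed.

The resulting tree has $J=(2d+1)L\le3dL$ terminal cells. Its shape and splitting coordinates can be specified in at most $(4d)^L\le4^{dL}$ ways. This specification also identifies the terminal cells that are the chosen leaves.

Now specify how many of the $K$ points lie in each terminal cell. These counts determine how many points go left at every split. The points that go left are those with the smallest values of the splitting coordinate, and a threshold never separates equal values. Working down from the root, the counts therefore determine the partition of the points. The number of count vectors is
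$$\binom{K+J-1}{J-1}\le\frac{(1+z)^{K+J-1}}{z^{J-1}}\le e^{zK}(2/z)^{3dL}.$$
This proves (4).

### A.2 Symmetrization

Let $V_1',\ldots,V_k'$ be an independent copy of the sample, and let $K$ be the number of the $2k$ points that lie in $G$. For a trace $I$ on these $K$ points, let $L(I)$ be the least number of leaves that realizes it, with $L(\emptyset)=0$. Let $\Delta(I)$ be the number of primed points in $I$ minus twice the number of unprimed points in $I$. Define
$$\gamma=3d\ln(64/z^4),\qquad F=\max_I\{\Delta(I)-\gamma L(I)\}\ge0,\qquad\Xi=\mathbb E[F\mid V_1,\ldots,V_k].$$
For a union $U$ of $L$ leaves,
$$\#\{i:V_i'\in U\cap G\}\le2\,\#\{i:V_i\in U\}+\gamma L+F .$$
Averaging over the primed sample gives (1), because $\gamma\le13d\ln(e/z)$.

It remains to bound $\mathbb EF$. Exchange $V_i$ and $V_i'$ with probability $1/2$, independently for each $i$. This preserves the joint law. Condition on the points before the exchanges, and write $\mathbb E_*$ for expectation over the exchanges.

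A pair contributes $0$ to $\Delta(I)$ if neither point is in $I$, and $-1$ if both are. Otherwise it contributes $1$ or $-2$ with equal probability. Since $(e^{1/3}+e^{-2/3})/2<1$, we have $\mathbb E_*e^{\Delta(I)/3}\le1$. For $K\ge1$, (4) now gives
$$\mathbb E_*e^{F/3}\le\sum_Ie^{-\gamma L(I)/3}\le1+e^{zK}\sum_{L\ge1}(z/2)^{dL}\le1+ze^{zK}\le e^{2zK}.$$
By Jensen's inequality, $\mathbb E_*F\le6zK$. This also holds when $K=0$, since then $F=0$. Finally, $\mathbb EK=2k\mu(G)$. ∎

## B Proofs of Lemma 3 and Theorem 4

### B.1 Proof of Lemma 3

Write $T=T[\varphi]$ and $M(t)=\#\{i\in S:T(X_i)>t\}$ for $t>0$. Jensen's inequality within each leaf gives
$$\int_0^\infty2tM(t)\,dt=\sum_{i\in S}T(X_i)^2\le\sum_iN_iT(X_i)^2\le\sum_iN_i\varphi_i^2 . \tag{5}$$
Every leaf contains a bag point, so $T(x)^2\le\sum_iN_i\varphi_i^2$ for all $x$. This settles the case $k=0$. For $k\ge1$, put
$$p_t(x)=\mathbb P(T(x)>t),\qquad a(t)=\frac dk\,\mathbb EM(t).$$

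**Step 1: One level.** Following [1], we restrict attention to a level set of $p_t$. Fix $u\in(0,1)$ and let $G=\{x:p_t(x)>u\}$. This set is not random.

The random set $U=\{x:T(x)>t\}$ is a union of at most $M(t)$ leaves. It contains at most $M(t)$ of the $k$ random points. Taking expectations in (1) with $z=u/24$ gives
$$u\mu(G)\le\int_Gp_t\,d\mu=\mathbb E\mu(U\cap G)\le15\,a(t)\ln\frac{24e}u+\frac u2\mu(G).$$
Thus $\mu(p_t>u)\le30\,a(t)\,u^{-1}\ln(24e/u)$. Since $0\le p_t\le1$,
$$\int p_t^3\,d\mu\le\int p_t^{3/2}\,d\mu\le45\,a(t)\int_0^1u^{-1/2}\ln\frac{24e}u\,du=C_0\,a(t), \tag{6}$$
where $C_0$ is an absolute constant.

**Step 2: Combining the levels.** For $s<t$, Hölder's inequality and (6) give
$$\int p_sp_t\,d\mu\le\|p_s\|_3\|p_t\|_{3/2}\le C_0\,a(s)^{1/3}a(t)^{2/3}.$$
Let $b(t)=t^2a(t)$. Since $g=\int_0^\infty p_t\,dt$,
$$\begin{aligned}\int g^2\,d\mu&\le2C_0\iint_{s<t}b(s)^{1/3}b(t)^{2/3}\Big(\frac st\Big)^{1/3}\frac{ds}s\frac{dt}t\\&\le2C_0\iint_{s<t}\frac{b(s)+2b(t)}3\Big(\frac st\Big)^{1/3}\frac{ds}s\frac{dt}t\\&=6C_0\int_0^\infty t\,a(t)\,dt .\end{aligned}$$
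The second line is the weighted AM–GM inequality. The third uses
$$\int_0^t(s/t)^{1/3}\,\frac{ds}s=\int_s^\infty(s/t)^{1/3}\,\frac{dt}t=3.$$
By (5), the last expression is at most $3C_0(d/k)\,\mathbb E\sum_iN_i\varphi_i^2$. ∎

### B.2 Proof of Theorem 4

Fix $\varphi\ge0$. Let $T$ and $T'$ be two trees with independent bags and seeds, both applied to $\varphi$. Let $S$ and $S'$ be the supports of their bags. The trees are iid given $D$, so
$$\mathbb E\,\mathsf{rf}[\varphi](X)^2=\mathbb E[T(X)T'(X)].$$

Let $\mathcal F$ be generated by the indices of both bags, both seeds, and the observations indexed by $S\cap S'$. Given $\mathcal F$, the tree $T$ depends only on the observations indexed by $S\setminus S'$, and $T'$ only on those indexed by $S'\setminus S$. The two trees are therefore conditionally independent. Put $g(x)=\mathbb E[T(x)\mid\mathcal F]$, and define $g'$ likewise. By symmetry,
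$$\mathbb E[T(X)T'(X)]=\mathbb E\int gg'\,d\mu\le\mathbb E\int g^2\,d\mu .$$

Apply Lemma 3 with $k=|S\setminus S'|$. The bag indices are independent of the data and $\sum_iN_i=m$, so
$$\mathbb E\int g^2\,d\mu\le Cd\,m\;\mathbb E\Big[\frac1{k+1}\Big]\,\mathbb E\varphi(X,Y)^2 . \tag{7}$$

Let $\theta=(1-1/n)^m$, which lies in $[1/8,1/e]$. Then $\mathbb Ek=n\theta(1-\theta)\ge n/10$. Changing one of the $2m$ draws changes $k$ by at most one, so the Efron–Stein inequality gives $\operatorname{Var}(k)\le m$. By Chebyshev's inequality, $\mathbb P(k<n/20)\le C/n$. Hence
$$\mathbb E\Big[\frac1{k+1}\Big]\le\frac Cn . \tag{8}$$
Substituting into (7) gives $\mathcal K_2(\mathsf{rf})\le Cd$. The risk bound follows from Lemma 1. ∎

## C Proof of Theorem 5

For $\varphi\ge0$, expanding the square gives
$$\mathbb E\,\mathsf{RF}_B[\varphi](X)^2=\Big(1-\frac1B\Big)\mathbb E\,\mathsf{rf}[\varphi](X)^2+\frac1B\,\mathbb E\,T[\varphi](X)^2 .$$
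By Theorem 4 and Lemma 1, it suffices to show that $\mathcal K_2(T)\le Cd\ln n$.

Condition on the bag indices, and write $A_i=A(X_i)$. Jensen's inequality gives
$$\int T[\varphi]^2\,d\mu\le\sum_{i\in S}N_i\varphi_i^2\,\frac{\mu(A_i)}{N(A_i)} .$$
For $i\in S$, apply Lemma 2 to the points $X_j$ with $j\in S\setminus\{i\}$, taking $G=\mathbb R^d$ and $z=1/n$. The resulting variable $\Xi_i$ is independent of $(X_i,Y_i)$ and has mean at most $12$. Using (1) with $L=1$, together with $\mu(A_i)\le1$, we get
$$|S|\,\mu(A_i)\le2N(A_i)+13d\ln(en)+\Xi_i .$$
Divide by $N(A_i)\ge1$ and take expectations to obtain
$$\mathbb E\,T[\varphi](X)^2\le\big(14+13d\ln(en)\big)\,\mathbb E\Big[\frac m{|S|}\Big]\,\mathbb E\varphi(X,Y)^2 .$$
Since $|S|\ge(|S\setminus S'|+1)/2$, inequality (8) gives $\mathbb E[m/|S|]\le C$. ∎

## D Proof of Theorem 6

### D.1 The dimension factor

We describe a family of distributions that is used again for Theorem 8. Fix an integer $J\ge1$ and a number $L\ge10$. For each $g\in[J]$, place

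- a *center* $c_g=(4g,\ldots,4g)$, with mass $L/n$ and response $1$; and
- $d$ *arms* $c_g+e_j$, $j\in[d]$, each with mass $\beta/n$ and response $0$, where $e_j$ is the $j$th coordinate vector.

The remaining mass is at the origin, with response $0$.

**Lemma 4.** *Let a CART tree be grown on a bag of $n$ draws from $n$ or $n-1$ iid observations with this distribution. At any fixed arm, the tree predicts $1$ with probability at least $1-\beta-8/L$.*

*Proof.* Consider the arm $c_g+e_j$. It occurs among the observations with probability at most $\beta$.

Given the bag indices, the number of copies of $c_g$ in the bag has mean $L$ and variance at most $(L/n)\sum_iN_i^2$. Since $\mathbb E\sum_iN_i^2\le2n$, its unconditional variance is at most $2L$. By Chebyshev's inequality, this number is at most $5$ with probability at most $2L/(L-5)^2\le8/L$.

Suppose neither event occurs. The arm and its center differ only in coordinate $j$, and no bag point has its $j$th coordinate in $(4g,4g+4)$. In a node containing $c_g$, every midpoint above $4g$ in that coordinate is therefore at least $4g+2$. So the arm and its center share a leaf. This leaf holds more than five bag points, so all its feature vectors or all its responses agree. In either case it predicts $1$. ∎

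Take $J=1$, $L=32$ and $\beta=1/4$. This defines a distribution when $d\le n$ and $n\ge43$. All predictions are nonnegative, so Lemma 4 gives $\mathbb E\,\mathsf{RF}_B(x)\ge1/2$ at every arm $x$. The risk is therefore at least $d/(16n)$, while $\operatorname{Var}(Y)\le32/n$. This proves part 1.

### D.2 The logarithmic factor

The trees are iid given $D$, so
$$\mathbb E(Y-\mathsf{RF}_B(X))^2\ge\frac1B\,\mathbb E(Y-T(X))^2 .$$
It thus suffices to treat one tree. All asymptotic estimates below are uniform in $2\le d\le n^{1/4}$.

**The distribution.** Put
$$\ell=\lfloor d/2\rfloor,\quad K=\lfloor n^{1/100}\rfloor,\quad a=100K^2,\quad s=K^5,\quad\lambda=\tfrac12\ln K,\quad h=\frac{\sqrt{s/n}}{a+1/2}.$$
Name the first $2\ell$ coordinates $(u_j,v_j)$, $j\in[\ell]$. The distribution has the atoms in Table 2, where $j\in[\ell]$ and $k\in[K]$. Coordinates that are not listed are zero.

**Table 2: The distribution used for part 2 of Theorem 6**

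| Atom | Nonzero coordinates | Mass | Response |
|---|---|---|---|
| origin | none | $1/n$ | $1$ |
| marker $(j,k)$ | $u_j=2k-2K-2,\ v_j=3^{K+1}$ | $s/n$ | $(-1)^kah/s$ |
| window $(j,k)$ | $u_j=2k-2K-1,\ v_j=3^k$ | $\lambda/n$ | $(-1)^kh$ |
| guard $j$ | $v_j=3^{K+1}$ | $2s/n$ | $0$ |
| mask 1 | $u_1=1$ | half of the rest | $0$ |
| mask 2 | $v_1=-1$ | half of the rest | $0$ |

*Line $j$* consists of the markers, windows and guard with index $j$. In increasing order of $u_j$, it reads marker 1, window 1, marker 2, window 2, and so on, with the guard last. A direct calculation gives
$$\mathbb EY^2=\frac{1+\ell K(\lambda h^2+a^2h^2/s)}n=\frac{1+o(1)}n . \tag{9}$$

**A good event.** All counts below refer to the bag and include multiplicities. Let $\mathcal E$ be the event that

- the origin has count exactly $1$;
- every marker has count within $s/(100a)$ of $s$;
- every window has count at most $K$;
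- every guard has count in $[1.9s,3s]$; and
- each mask has count within $n^{2/3}$ of $n/2$.

The first condition holds if the origin occurs once in $D$ and that observation is drawn once. This has probability $(1-1/n)^{2(n-1)}\ge e^{-2}$. For the other conditions, apply Chernoff's bound first to $D$ and then to the bag given $D$. Each atom violates its condition with probability at most $Ce^{-cK}$. A union bound gives $\mathbb P(\mathcal E)\ge e^{-2}-o(1)$.

On $\mathcal E$, each line has at most $Q=3Ks$ points. The responses at marker $(j,k)$ sum to $(-1)^kah$, with an error of at most $h/100$. Markers alternate in sign. Hence any set $A$ made of consecutive markers of one line, any of its windows, and possibly its guard has a response sum $\Sigma_A$ with
$$|\Sigma_A|\le h(a+K/100+K^2)\le1.1\,ah . \tag{10}$$

**The candidate splits.** Work on $\mathcal E$ and follow the node containing the origin. Every candidate split detaches from the origin one of the following sets $A$:

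- a mask;
- an initial segment of what remains of a line, excluding its guard, by a cut in $u_j$; or
- a guard, all remaining markers of its line, and a subset of its windows, by a cut in $v_j$.

Suppose the node has count $N$ and response sum $\Sigma$, and $A$ has count $N_A$. The decrease in the sum of squares is
$$\Gamma(A)=\Big(\Sigma_A-\frac{N_A\Sigma}N\Big)^2\frac N{N_A(N-N_A)} . \tag{11}$$

**Phase 1: Both masks are present.** We show by induction that each line loses only whole marker–window pairs, in order. Call $\sqrt{s\Gamma(A)}/h$ the *score* of $A$.

In this phase $N=n-O(\ell Q)$. By (10), $\Sigma=1+O(\ell ah)=1+o(1/a)$. For a mask, (11) gives $\Gamma=(1+o(1/a))/n$, so its score is
$$a+\tfrac12+o(1).$$
For a candidate contained in a line, $N_A\le Q$ and $a\sqrt{Q/n}=o(1)$. Its score is therefore
$$\frac{|\Sigma_A|}h\sqrt{\frac s{N_A}}+o(1).$$
There are three cases.

1. If $A$ is the first remaining marker alone, its score is at most $a+0.01+o(1)$.
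2. If $A$ is that marker together with its window, and the window is occupied, the two have responses of the same sign. Since $aK/s=o(1)$, the score is at least $a+0.98-o(1)$.
3. Otherwise $A$ contains two markers or a guard. Then $N_A\ge1.9s$, and (10) bounds the score by $0.8a+o(1)$.

As long as some line begins with a pair whose window is occupied, CART detaches such a pair. Once no line does, it detaches a mask.

If line $j$ has an empty window, let $k_j$ be the index of the first one. That line loses exactly its first $k_j-1$ pairs, so window $(j,k_j)$ remains in the cell of the origin. The cuts that remove the masks are $u_1=1/2$ and $v_1=-1/2$, and neither separates a window from the origin.

**Phase 2: At most one mask is present.** The quantity $\sqrt{\Gamma(A)}$ is the absolute inner product of the node's response vector with a unit vector. Replacing all responses on the lines by zero therefore changes it by at most their Euclidean norm $\eta$. On $\mathcal E$,
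$$\eta^2\le\ell K(Kh^2+2a^2h^2/s)=O(\ell s/n).$$
Consequently,
$$\big|\sqrt{\Gamma(A)}-\gamma_0(A)\big|\le\eta,\qquad\text{where }\gamma_0(A)=\sqrt{\frac{N_A}{N(N-N_A)}} .$$
Our parameters satisfy
$$\eta\,\ell Q^{3/2}=O\Big(\sqrt{\ell^3K^3s^4/n}\Big)=O(n^{-1/100}). \tag{12}$$

When one mask remains, it has $\gamma_0\ge c(\ell Q)^{-1/2}$. Every other candidate has $\gamma_0=O(\sqrt Q/n)$. By (12), CART detaches the mask.

After that, $N\le1+\ell Q$. If two candidates have $N_A<N_{A'}$, then
$$\gamma_0(A')-\gamma_0(A)\ge\frac{\sqrt{N_{A'}}-\sqrt{N_A}}N\ge\frac1{2\sqrt Q\,(1+\ell Q)}>2\eta,$$
again by (12). So CART detaches a candidate of largest count. Such a candidate is the entire remainder of a line, and only the lowest cut in $v_j$ detaches it.

If $k_j$ exists, the smallest positive value of $v_j$ in the node is at least $3^{k_j+1}$. The threshold is then at least $3^{k_j+1}/2>3^{k_j}$, so window $(j,k_j)$ stays with the origin. Cuts in the coordinates of other lines do not separate the two either.

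This repeats until the origin is the only bag point in its node. Every earlier node contains a guard and has nonconstant responses, so the stopping rule does not intervene. Thus, on $\mathcal E$, the tree predicts $1$ at the first empty window of every line that has one.

**Conclusion.** For a given line, the number of windows missed by $D$ has mean $K(1-\lambda/n)^n\sim\sqrt K$. The events that different windows are missed are pairwise negatively correlated. By Chebyshev's inequality, the line has an empty window with probability $1-o(1)$. Summing over the lines,
$$\mathbb E(Y-T(X))^2\ge(e^{-2}-o(1))\,(1-h)^2\,\frac{\ell\lambda}n\ge\frac{cd\ln n}n .$$
Together with (9), this proves part 2. The matching upper bound is Theorem 5. ∎

For Remark 1, take $\varphi=\mathbb I\{x=0\}$. The same argument gives $\mathbb E\,\mathsf{rf}[\varphi](X)=\mathbb E\,T[\varphi](X)\ge cd\ln n/n$, while $\mathbb E\varphi(X,Y)=1/n$.

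## E Proofs of Theorems 7 and 8

The half-width $q_{n,\alpha}$ is the $\kappa$-th largest OOB error, where $\kappa=\lfloor\alpha(n+1)\rfloor\ge\alpha n/2$.

### E.1 Proof of Theorem 7

We have $B_i\sim\mathrm{Binomial}(B,\theta)$ with $\theta=(1-1/n)^n\ge1/4$. Hence $\mathbb P(\mathcal O^c)\le n(3/4)^B\le1/n$. Also,
$$\mathbb E\Big[\frac1{B_i}\,\Big|\,B_i\ge1\Big]\le4\,\mathbb E\Big[\frac1{B_i+1}\Big]\le\frac4{(B+1)\theta}\le\frac{16}B .$$

Condition on which bags omit $i$. Those bags are independent samples of size $n$ from the other $n-1$ observations, and $(X_i,Y_i)$ is an independent test point for their trees. Theorem 5 therefore applies. Averaging over $B_i$ and using $B\ge7\ln n$, we find that, conditionally on $B_i\ge1$,
$$\mathcal K_2(\mathsf{RF}_B^{\backslash i})\le C_1d \tag{13}$$
for an absolute constant $C_1\ge1$.

By Lemma 1, $\mathbb E[R_i^2\mid B_i\ge1]\le Cd\sigma^2$. Moreover,
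$$\kappa\,q_{n,\alpha}^2\,\mathbb I_{\mathcal O}\le\sum_iR_i^2\,\mathbb I\{B_i\ge1\}. \tag{14}$$
Taking expectations proves (2).

For (3), set
$$t_1=\tau\sqrt{2\ln\frac8{\alpha\delta}},\qquad t_2=\tau\sqrt{2\ln\frac{8C_1d}{\alpha\delta}} .$$
We have $R_i\le|Y_i-\mathbb EY|+|\mathsf{RF}_B^{\backslash i}(X_i)-\mathbb EY|$. The sub-Gaussian tail bound for $Y_i$, Lemma 1 and (13) give
$$\mathbb P(R_i>t_1+t_2\mid B_i\ge1)\le\frac{\alpha\delta}4+\frac{\alpha\delta}4 .$$
Markov's inequality, applied to the number of such $i$, yields
$$\mathbb P(\mathcal O\text{ and }q_{n,\alpha}>t_1+t_2)\le\frac n\kappa\cdot\frac{\alpha\delta}2\le\delta .$$
Finally, $t_1+t_2$ is at most the right side of (3). ∎

### E.2 Proof of Theorem 8

Use the distribution of Appendix D.1 with
$$L=72/\delta^2,\qquad J=\lceil2\alpha Ln/d\rceil,\qquad\beta=\frac{2\alpha n}{Jd}\le\frac1L ,$$
and put $C_\delta=3L^2$. The arms have total mass $2\alpha\le1/2$. For large $n$, the centers have total mass $JL/n\le C_\delta\alpha/d\le1/2$. The distribution is therefore well defined.

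Call $i$ *bad* if $X_i$ is an arm and $R_i<1-\delta$. If $B_i=0$, then $i$ is not bad. Now condition on $X_i$ being a given arm and on which bags omit $i$, with $B_i\ge1$. Lemma 4 shows that each OOB tree predicts $1$ at $X_i$ with probability at least $1-9/L$. All predictions lie in $[0,1]$ and $Y_i=0$. By Markov's inequality, $i$ is bad with conditional probability at most $9/(L\delta)$.

The expected number of bad indices is thus at most $18\alpha n/(L\delta)$. Their number exceeds $\alpha n/2$ with probability at most $36/(L\delta)=\delta/2$.

For large $n$, at least $1.6\,\alpha n$ observations lie on arms, with probability at least $1-\delta/2$. Hence, with probability at least $1-\delta$, at least $1.1\,\alpha n\ge\kappa$ of the OOB errors are at least $1-\delta$. ∎

## F Proof of Theorem 9

Fix $\varepsilon>0$. Choose a continuous, compactly supported function $f$ with $\|f-f_0\|_{L^2(\mu)}\le\varepsilon$, and let $\omega$ be its modulus of continuity. Decompose
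$$\mathsf{RF}_B-f_0=\mathsf{RF}_B[y-f(x)]+\big(\mathsf{RF}_B[f]-f\big)+(f-f_0).$$
We bound the $L^2$ norm of each term at the test point.

By Theorem 5, the first term has norm at most $C\sqrt d\,(\sigma_0+\varepsilon)$. The third has norm at most $\varepsilon$. For the second, Jensen's inequality gives, for every $t>0$,
$$\mathbb E\big(\mathsf{RF}_B[f](X)-f(X)\big)^2\le\omega(t)^2+4\|f\|_\infty^2\,\mathbb E\sum_iw_i(X)\,\mathbb I\{\|X_i-X\|>t\},$$
where the $w_i$ are the weights of one tree. Letting $n\to\infty$, then $t\to0$, and then $\varepsilon\to0$ proves the first claim.

The same argument applies to $\mathsf{RF}_B^{\backslash 1}$, conditionally on $B_1\ge1$, with (13) in place of Theorem 5. It gives
$$\limsup_{n\to\infty}\mathbb E[R_1^2\mid B_1\ge1]\le Cd\,\sigma_0^2 .$$
The pairs $(R_i,B_i)$ are identically distributed, so (14) proves the second claim. ∎
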